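# Past sign search in reinforcement learning: its limit, its cost and its best rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PASS algorithm of Mounjid and Lehalle raises the learning rate when two successive increments have the same sign, and lowers it otherwise. We ask what it converges to, and answer in three parts. First, $Q$-learning with PASS does not in general solve the Bellman equation. With the original rules, it converges almost surely to the solution of another equation, in which the expectation is replaced by an explicit functional lying between the mean and the median. Second, we compute the worst-case loss of the learned policy. It tends to the whole reward range as the discount factor tends to one, and we identify the exact transition curve. Third, for the estimation of a drift under symmetric noise, we obtain the asymptotic variance and its infimum over PASS rules. The infimum equals the variance of the sample mean for Gaussian noise, and half of it for Laplace noise.

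## 1 Introduction

Let $\mathcal Z=\mathcal U\times\mathcal A$ be the finite set of state-action pairs of a Markov decision process (MDP) with discount factor $\rho\in[0,1)$. A pair $z$ produces a reward and a next state, $X(z)=(R,U)$, with unknown law $P_z$. The optimal $Q$-function $q^*$ solves

$$\mathbb E[\delta(q,X(z),z)]=0\quad\forall z\in\mathcal Z,\qquad \delta(q,(R,U),z)=R+\rho\max_a q(U,a)-q(z).\tag{1}$$

Reinforcement learning (RL) approximates it by the iteration

$$q_{n+1}(Z_n)=q_n(Z_n)+\hat\gamma\,\delta(q_n,X_{n+1},Z_n),\tag{2}$$

where $Z_n$ is the pair visited at time $n$ and $\hat\gamma$ is the current learning rate. Mounjid and Lehalle [14] choose $\hat\gamma$ by "past sign search" (PASS). The rate moves up when the increment has the same sign as at the previous visit, and down otherwise. It always stays within a fixed factor of a predefined sequence. They report faster learning in three applications, and their Theorem 1 states that $q_n\to q^*$.

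In PASS, the sign of the *current* increment selects the rate applied to that same increment. Positive and negative errors may therefore receive different weights, however small the rate becomes. This raises the question studied here: what does PASS learn?

Sign-driven rates go back to Kesten [7] and include delta-bar-delta [5] and Rprop [18]. Plakhov and Cruz [16] analyse a multiplicative rule whose limit can miss the root because the steps are summable. In [7,16] the step is fixed before the observation it multiplies. Steps that depend on this observation are known to create a bias for AdaGrad and Adam [10,17]. The closest result we know is the Adam symmetry theorem [2]: for a quadratic loss and two-point data, Adam is consistent at every batch size if and only if the data are symmetric. In RL, Mihatsch and Neuneier [13] deliberately give two fixed weights to positive and negative increments, which leads to a Bellman equation for expectiles [15]. In PASS the weights are generated by the sign history, so they depend on the unknown law and on the iterate.

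The paper makes three contributions.

- First, we identify the limit of PASS for asynchronous $Q$-learning with arbitrary atomless, square-integrable rewards (Theorem 1). For a class containing the usual additive and multiplicative rules, PASS is consistent exactly when every Bellman error at $q^*$ has median zero. In particular, Theorem 1 of [14] does not hold for PASS.
- Second, we determine how much the learned policy can lose (Theorem 2).
- Third, for a drift observed in symmetric noise, we prove a central limit theorem and minimize its variance over PASS rules (Theorem 3). This shows when PASS can improve on every deterministic learning rate.

Section 2 sets out the algorithm and the assumptions. Section 3 describes the limit and its cost. Section 4 optimizes the rule, and Section 5 works out two examples. All proofs are in the appendices.

## 2 Reinforcement learning with past sign search

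### 2.1 The algorithm

The processes $(Z_n)$ and $(X_n)$ are adapted to a filtration $(\mathcal F_n)$, and $X_{n+1}$ has conditional law $P_{Z_n}$ given $\mathcal F_n$. We fix a predefined sequence $(\gamma_j)_{j\ge0}$, a cap $r>1$, and two maps $H,L:[1,\infty)\to[1,r]$. We call $(H,L)$ the *rule*. The functions $h$ and $l$ of [14] are $h(\hat\gamma,\gamma)=\gamma H(\hat\gamma/\gamma)$ and $l(\hat\gamma,\gamma)=\gamma L(\hat\gamma/\gamma)$.

**Algorithm (PASS).** Take any $q_0$. Each pair $z$ keeps its own rate and last increment, initialized at $\hat\gamma_0=\gamma_0$ and $\delta_0=1$. If the $j$-th visit to $z$ occurs at time $n$, set $\delta_j=\delta(q_n,X_{n+1},z)$ and

$$\hat\gamma_j=\begin{cases}h(\hat\gamma_{j-1},\gamma_j)&\text{if }\delta_j\delta_{j-1}\ge0,\\ l(\hat\gamma_{j-1},\gamma_j)&\text{otherwise,}\end{cases}\qquad q_{n+1}(z)=q_n(z)+\hat\gamma_j\delta_j .$$

The other coordinates do not move. We call $K_j=\hat\gamma_j/\gamma_j\in[1,r]$ the *gain*.

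Two rules are implemented in [14, Appendix B]. With values truncated to $[1,3]$, they are

- **Rule A:** $H(k)=k+1$ and $L(k)=k-1$;
- **Rule B:** $H(k)=k+2/3$ and $L(k)=k-2/3$.

### 2.2 Assumptions

**Assumption 1 (Rewards).** Under each $P_z$, the reward is square-integrable and has no atom.

**Assumption 2 (Exploration).** There is a constant $C_0$ such that $\mathbb E[\inf\{i\ge1:Z_{n+i}=z\}\mid\mathcal F_n]\le C_0$ for all $n$ and $z$.

This covers irreducible Markov chains, sweeps with a simulator, and $\epsilon$-greedy exploration of a communicating MDP.

**Assumption 3 (Predefined rate).** The sequence $(\gamma_j)$ is deterministic, positive and non-increasing. It satisfies $r\gamma_0\le1$, $\sum\gamma_j=\infty$, $\sum\gamma_j^2<\infty$ and $\gamma_{j-1}/\gamma_j\to1$.

**Assumption 4 (Forgetting).** The maps $H$ and $L$ are continuous, and some iterate $H^m$ is equal to a constant $k_\infty$ on $[1,r]$.

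For Rules A and B, this just says that a long run of equal signs brings the gain to its cap.

## 3 The limit of PASS

### 3.1 The tilt of a rule

Let $(S_j)$ be independent signs with mean $v\in[-1,1]$. The *frozen chain* is defined by

$$K_j=H(K_{j-1})\ \text{ if }S_j=S_{j-1},\qquad K_j=L(K_{j-1})\ \text{ otherwise.}\tag{3}$$

A run of $m+1$ equal signs has probability at least $2^{-m}$ and erases the past. Hence $(S_j,K_j)$ has a unique stationary law, with expectation $\mathbb E_v$. Moreover, two copies driven by the same $S_1,S_2,\dots$ satisfy

$$\mathbb P[K_j\ne K_j']\le Ce^{-j/C},\tag{4}$$

uniformly in $v$ and in the initial states. Stationary expectations are therefore uniform limits of polynomials in $v$, so they are continuous.

The mean gain given to a positive increment is

$$\alpha(v)=\mathbb E_v\big[H(K_0)\mathbf 1_{S_0=1}+L(K_0)\mathbf 1_{S_0=-1}\big].$$

By symmetry, a negative increment receives $\alpha(-v)$. We set

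$$\bar\alpha(v)=\frac{\alpha(v)+\alpha(-v)}2,\qquad\theta(v)=\frac{\alpha(v)-\alpha(-v)}{\alpha(v)+\alpha(-v)} .$$

We call $\theta$ the *tilt* of the rule. It is odd and continuous, and $\|\theta\|_\infty<1$.

A rule is *ordered* if $H$ and $L$ are non-decreasing, $H\circ L\ge L\circ H$ on $[1,r]$, and $L(k_\infty)<k_\infty$. The middle condition says that a recent agreement counts at least as much as an older one. After truncation to $[1,r]$, additive rules, multiplicative rules, and rules with additive increase and multiplicative decrease are all ordered.

**Proposition 1.** *Let Assumption 4 hold.*

*(a) The tilts of Rules A and B are the increasing functions*

$$\theta_A(v)=\frac{4v}{15+6v^2-v^4},\qquad\theta_B(v)=\frac{4v}{18+15v^2-v^4}.$$

*(b) If $H$ is non-decreasing and $L\equiv1$, then $\theta$ is non-decreasing.*

*(c) For every ordered rule, $\theta(v)>0$ on $(0,1]$.*

Appendix A contains the proof. Part (c) means that an ordered rule always favours the more frequent sign.

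### 3.2 A modified Bellman equation

For an integrable random variable $Y$, we define

$$\psi_\theta(Y)=\mathbb E[Y]+\theta\big(2\mathbb P[Y>0]-1\big)\,\mathbb E|Y|,\qquad\Phi_\theta(Y)=\sup\{y:\psi_\theta(Y-y)>0\}.$$

A constant $\theta$ would give an expectile. Here the level of the expectile depends on the rank of $y$ in the law of $Y$.

**Proposition 2.** *Let $\theta:[-1,1]\to(-1,1)$ be continuous and non-decreasing.*

*(a) The functional $\Phi_\theta$ is non-decreasing, and $\Phi_\theta(Y+c)=\Phi_\theta(Y)+c$. If $Y$ has no atom, $\Phi_\theta(Y)$ is the unique root of $\psi_\theta(Y-y)=0$.*

*(b) If $\theta(0)=0$, then $\Phi_\theta(Y)$ lies between the mean and any median of $Y$.*

*(c) Suppose that $\theta$ is odd, and that $Y$ equals $y_1$ with probability $p=(1+v)/2$ and $y_2$ otherwise. Then*

$$\Phi_\theta(Y)=\tilde p\,y_1+(1-\tilde p)\,y_2,\qquad\tilde p=p\,\frac{1+\theta(v)}{1+v\theta(v)} .\tag{5}$$

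*(d) For integrable rewards, there is a unique solution $q^\theta$ of*

$$q(z)=\Phi_\theta\big(R+\rho\max_aq(U,a)\big),\qquad(R,U)\sim P_z,\quad\forall z\in\mathcal Z.\tag{6}$$

This is proved in Appendix B.

### 3.3 Main result

We write $\theta_+(v)=\max_{w\le v}\theta(w)$ and $\theta_-(v)=\min_{w\ge v}\theta(w)$ for the monotone envelopes of the tilt.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) If $\theta$ is non-decreasing, as it is for Rules A and B, then $q_n\to q^\theta$ almost surely.*

*(b) For any rule, almost surely and coordinatewise,*

$$q^{\theta_-}\le\liminf_n q_n\le\limsup_n q_n\le q^{\theta_+}.$$

*(c) For an ordered rule, the event $\{q_n\to q^*\}$ has probability one if*

$$\mathbb P[\delta(q^*,X(z),z)>0]=\tfrac12\qquad\forall z\in\mathcal Z,\tag{7}$$

*and probability zero otherwise.*

The proof is in Appendix C. The limit in (a) depends neither on the exploration nor on $(\gamma_j)$, so tuning the predefined rate within Assumption 3 cannot remove the bias. Symmetric rewards do not ensure (7), because the random transition also enters $\delta$.

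**Remark 1.** Take a single pair $z$, $\rho=0$ and exponential rewards. The function $m(q,x)=q-x$ meets the hypotheses of [14, Theorem 1], but (7) fails. The gap lies in Case (iii) of the proof of [14, Proposition 4]. There, the ratio $\mathbb E_k[\hat\gamma\,m]/\mathbb E_k[m]$ is taken to lie in the range of $\hat\gamma$. This need not hold when $m$ changes sign and is correlated with $\hat\gamma$. Our results do not call into question the initial acceleration observed in [14].

**Remark 2.** A delay of one visit restores consistency. If the update uses $\hat\gamma_{j-1}$ in place of $\hat\gamma_j$, the rates are fixed before the observation, their sum diverges, and the sum of their squares is bounded. The classical convergence theorem for $Q$-learning [20] then gives $q_n\to q^*$ almost surely.

### 3.4 The cost of the bias

Let $\theta$ be a non-decreasing tilt. Under Theorem 1, every policy that is greedy for $q_n$ is greedy for $q^\theta$ once $n$ is large. We write $J^\pi(u)=(1-\rho)\mathbb E^\pi_u[\sum_{t\ge1}\rho^{t-1}R_t]$ for the normalized value of a policy $\pi$, and $J^*$ for the optimal value. We define

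$$\mathrm{Loss}(\theta,\rho)=\sup\big(J^*(u)-J^\pi(u)\big)\in[0,1].$$

The supremum runs over finite MDPs with atomless rewards in $[0,1]$, states $u$, and policies $\pi$ greedy for $q^\theta$. The relevant size of the tilt is

$$\kappa=\max_{|v|\le1}\frac{|\theta(v)|\sqrt{1-v^2}}{1+v\theta(v)} .$$

**Theorem 2.** *For rules with non-decreasing tilt, the following hold.*

*(a) $\mathrm{Loss}(\theta,\rho)\le\kappa\sqrt{2/(1-\rho)}$.*

*(b) For a fixed rule with $\kappa>0$, $\mathrm{Loss}(\theta,\rho)\to1$ as $\rho\to1$.*

*(c) Along any sequence of rules and discount factors such that $\|\theta\|_\infty\to0$ and $\kappa/\sqrt{1-\rho}\to s\in(0,\infty)$,*

$$\mathrm{Loss}(\theta,\rho)\to\Psi(s)=1-(1-g)(1+g)^{-\frac{1+g}{1-g}},\qquad g=\frac s{\sqrt{s^2+8}} .$$

Appendix D proves this by showing that PASS solves an MDP with reweighted transitions. Part (a) is then a standard simulation bound in the spirit of [6,11]. Parts (b) and (c) show that PASS does incur a loss of this size.

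The bias is thus harmless when $1-\rho\gg\kappa^2$, and can cost almost everything when $1-\rho\ll\kappa^2$. In between, $\Psi(1)=5/8$. Rules A and B have $\kappa\approx0.104$ and $\kappa\approx0.078$, so the critical scale is near $\rho=0.99$. Part (b) applies even to the rule $H\equiv r$, $L\equiv1$ with $r$ arbitrarily close to one, whose tilt is $v(r-1)/(r+1)$.

## 4 Optimal rule under symmetric noise

In this section there is a single pair $z$, $\rho=0$, and the observations are $q^*+\xi_n$. The noise $\xi$ is symmetric and atomless, with variance $\sigma^2<\infty$. We set $\mu=\mathbb E|\xi|$, and assume that the distribution function of $\xi$ has a derivative $f>0$ at zero. The predefined rate is $\gamma_n=c/(n+n_0)$, with $n_0\ge rc$.

A rule satisfying Assumption 4 is *admissible* if $H$ and $L$ are 1-Lipschitz and, for some $\epsilon>0$,

$$x\,\psi_\theta(\xi-x)\le-\epsilon x^2\qquad\forall x\in\mathbb R.\tag{8}$$

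Condition (8) holds with $\epsilon=1$ whenever $\theta\ge0$ on $[0,1]$. In particular, Rules A and B are admissible.

Let $K$ have the stationary law of the gain in (3) for $v=0$. Let $\phi$ be the bounded solution on $[1,r]$ of the first equation below, and define $W$ by the second:

$$\phi(k)=k+\frac{\phi(H(k))-\phi(L(k))}2,\qquad W(k)=\frac{\phi(H(k))+\phi(L(k))}2 .\tag{9}$$

Finally, we set

$$\Sigma^2=(\sigma^2-\mu^2)\mathbb E[K^2]+\mu^2\mathbb E[W(K)^2],\qquad\Gamma=(1-2\mu f)\mathbb E[K]+2\mu f\,\mathbb E[W(K)].$$

**Theorem 3.** *(a) For an admissible rule, $\Gamma>0$. If $2c\Gamma>1$, then*

$$\sqrt n\,(q_n-q^*)\Rightarrow\mathcal N\Big(0,\frac{c^2\Sigma^2}{2c\Gamma-1}\Big).$$

*The best choice, $c=1/\Gamma$, gives the variance $V=\Sigma^2/\Gamma^2$.*

*(b) For every cap $r>1$, the infimum of $V$ over admissible rules is*

$$V_{\min}=\Big(4f^2+\frac{(1-2\mu f)_+^2}{\sigma^2-\mu^2}\Big)^{-1}.$$

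The proof is in Appendix E. The best deterministic rate gives the sample mean, with variance $\sigma^2$. One has $V_{\min}\le\sigma^2$, with equality exactly when $\mu=2f\sigma^2$, as for Gaussian noise. In fact, $V_{\min}$ is the asymptotic variance of the best combination of the sample mean and the sample median with a non-negative weight on the mean. Such combinations go back to Laplace, see [19]. PASS approaches this variance while storing only an iterate, a gain and a sign, with a rate that stays arbitrarily close to the predefined one in relative terms.

The nearly optimal rules differ from those of [14], and are tuned to $\sigma$, $\mu$ and $f$. At a change of sign they *reflect* the gain about the middle of its range. This amounts to comparing the current sign with a long average of past signs, an idea close to delta-bar-delta [5].

## 5 Some examples

The numbers in this section are evaluations of the formulas above.

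### 5.1 Drift estimation

**Skewed noise.** Let the observations be exponential with mean one. PASS converges to the root of

$$1-y+\theta(2e^{-y}-1)\,(y-1+2e^{-y})=0 .$$

For Rule A this gives $y\approx0.956$.

**Symmetric noise.** For both rules, $K$ is uniform on the grid of gains, which is $\{1,2,3\}$ for Rule A and $\{1,\frac53,\frac73,3\}$ for Rule B. On these grids, (9) gives $W=(11,12,15)/5$ and $W=(17,19,25,27)/9$. Therefore

$$V_A=\frac{70\sigma^2+28\mu^2}{60\,(1+\frac8{15}\mu f)^2},\qquad V_B=\frac{123\sigma^2+44\mu^2}{108\,(1+\frac49\mu f)^2}.$$

| Noise | Rule A | Rule B | Infimum over rules |
|---|---|---|---|
| Gaussian | 1.070 | 1.073 | 1 |
| Laplace | 0.873 | 0.899 | 1/2 |
| Uniform | 1.181 | 1.170 | 3/4 |

*Table 1: Asymptotic variance of PASS divided by that of the sample mean.*

### 5.2 Placement of a limit order

**The problem.** A trader chooses once between crossing the spread, with payoff $0$, and waiting in the book. Waiting pays $1$ with probability $0.9$, and $-11$ with probability $0.1$ when the price runs away. We add an independent uniform noise on $[-0.01,0.01]$ to each payoff. Waiting has mean $-0.2$, so crossing is optimal.

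**What PASS learns.** By (5), Rules A and B treat the adverse event as if its probability were $0.073$ and $0.081$. They value waiting at $0.129$ and $0.032$, up to $0.01$ for the noise. Both end up waiting, with probability one. For very rare events, they multiply the true probability by about $2/3$ and $7/9$.

## Appendix A. Proof of Proposition 1

Let $p=(1+v)/2$ and $\bar p=1-p$. We take $0<p<1$ unless stated otherwise. Parts (a) and (b) extend to the endpoints by continuity.

**Step (i): Rules A and B.** Number the points of the grid of gains from $1$ to $d$. Let $P_i^\pm$ be the stationary probability that the gain is above the $i$-th point, given that the current sign is $\pm1$. Conditioning on the previous sign gives

$$P_i^+=pP^+_{i-1}+\bar pP^-_{i+1},\qquad P_i^-=\bar pP^-_{i-1}+pP^+_{i+1},\qquad 1\le i<d,$$

with $P_0^\pm=1$ and $P_d^\pm=0$.

For Rule A, $d=3$. We find $P_1^+=(p+\bar p^3)/(1-p^2\bar p^2)$ and $P_2^+=pP_1^+$, so

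$$\alpha(v)=1+P_1^++P_2^+=\frac{2(15+4v+6v^2-v^4)}{15+2v^2-v^4}.$$

For Rule B, $d=4$. We find $P_2^+=(p^2+\bar p^3)/(1-p\bar p)$, $P_1^+=p\bar p+P_2^+$ and $P_3^+=pP_2^+$, so

$$\alpha(v)=1+\tfrac23(P_1^++P_2^++P_3^+)=\frac{18+4v+15v^2-v^4}{9+3v^2}.$$

The formulas for the tilts follow. Their derivatives have the signs of $15-6v^2+3v^4$ and $3(2-v^2)(3-v^2)$, which are positive on $[-1,1]$.

**Step (ii): decomposition into runs.** Read the signs backwards from a positive current sign, and let $i_1+1,i_2+1,\dots$ be the lengths of the runs. Writing compositions as products, the current gain is

$$H^{i_1}LH^{i_2}LH^{i_3}L\cdots.\tag{10}$$

This is well defined, since almost surely some exponent is at least $m$. The pairs $(i_{2n-1},i_{2n})$ are independent, with law $\varpi(i,j)=p^{i+1}\bar p^{\,j+1}$. If the current sign is negative, their law is $\varpi(j,i)$ instead.

When $L\equiv1$, the gain is $H^{i_1}(1)$. It is non-decreasing in $i_1$, and $i_1$ increases stochastically with $p$. Thus $\alpha$ is non-decreasing, which proves (b).

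**Step (iii): ordered rules.** Let $0<v<1$. Let $E_n$ be the mean of (10) when the first $n$ pairs have the transposed law and the others have law $\varpi$. Then $E_0=\alpha(v)$ and $E_n\to\alpha(-v)$. Moreover,

$$E_n-E_{n+1}=\sum_{i>j}\big(\varpi(i,j)-\varpi(j,i)\big)\,\mathbb E\big[\varphi(H^iLH^j(k))-\varphi(H^jLH^i(k))\big].$$

Here $\varphi$ is the random non-decreasing map formed by the first $n$ pairs, and $k\in[1,r]$ is the value of the part of (10) to the right of pair $n+1$.

For $i>j$ we have $\varpi(i,j)>\varpi(j,i)$. Repeated use of $HL\ge LH$ gives $H^iLH^j\ge H^jLH^i$. Hence all terms are non-negative. For $n=0$ and $(i,j)=(m,0)$, the expectation equals $k_\infty-L(k_\infty)>0$. Therefore $\alpha(v)>\alpha(-v)$.

Finally, $\alpha(1)-\alpha(-1)=k_\infty-L(k_\infty)>0$. ∎

## Appendix B. Proof of Proposition 2

We first show that, for $\epsilon\ge0$,

$$Y\le Y'-\epsilon\quad\Longrightarrow\quad\psi_\theta(Y)\le\psi_\theta(Y')-(1-\|\theta\|_\infty)\epsilon.\tag{11}$$

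Let $t=\theta(2\mathbb P[Y'>0]-1)$. Since $\theta$ is non-decreasing, $\psi_\theta(Y)\le\mathbb E[Y+t|Y|]$. The map $x\mapsto x+t|x|$ has slope at least $1-\|\theta\|_\infty$, which gives (11).

It follows that $y\mapsto\psi_\theta(Y-y)$ decreases strictly from $+\infty$ to $-\infty$. It is continuous when $Y$ has no atom. Together with (11), this proves (a).

If $y$ exceeds both the mean and a median, the first term of $\psi_\theta(Y-y)$ is negative and the second is non-positive. The signs are reversed when $y$ is below both. This proves (b).

For (c), the case of a constant $Y$ is immediate. Otherwise let $y$ lie strictly between $y_1$ and $y_2$. Since $\theta$ is odd, whichever value is larger,

$$\psi_\theta(Y-y)=p(1+\theta(v))(y_1-y)+(1-p)(1-\theta(v))(y_2-y).$$

The root of this expression is (5).

By (a), the right-hand side of (6) is a $\rho$-contraction of $q$ in the sup norm, as in the generalized MDPs of [9]. This proves (d). ∎

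## Appendix C. Proof of Theorem 1

### C.1 Preparation

Let $v$ be the mean sign of $\delta=\delta(q,X(z),z)$. The mean increment under the stationary frozen chain is

$$F_z(q)=\alpha(v)\mathbb E[\delta_+]-\alpha(-v)\mathbb E[\delta_-]=\bar\alpha(v)\,\psi_\theta(\delta).$$

Assumption 1 gives, uniformly in $q$,

$$\mathbb P[|\delta|\le\eta]\le\omega(\eta):=|\mathcal U|\max_z\sup_xP_z[|R-x|\le\eta]\xrightarrow[\eta\to0]{}0.$$

In particular, increments are almost surely non-zero and $F_z$ is continuous. We will also use that the samples collected at the successive visits to $z$ are independent with law $P_z$.

**Lemma 1.** *The sequence $(q_n)$ is almost surely bounded.*

*Proof.* For each $z$, let $R_j$ be the reward at the $j$-th visit. Define $e_0(z)=|q_0(z)|$ and $e_j(z)=(1-\hat\gamma_j)e_{j-1}(z)+\hat\gamma_j|R_j|$. This sequence is dominated by the Robbins–Monro average $\bar e_j=(1-\gamma_j)\bar e_{j-1}+r\gamma_j|R_j|$ started at $e_0(z)$, which converges almost surely to $r\mathbb E|R|$. Hence $M=\sup_{z,j}e_j(z)/(1-\rho)$ is finite.

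Since $\hat\gamma_j\le1$, induction on $n$ gives $|q_n(z)|\le e_j(z)+\rho M\le M$, where $j$ counts the visits to $z$ before time $n$. ∎

**Lemma 2.** *Almost surely, the following holds for all $z$, $y\in\mathbb R$ and $c>0$. If $F_z(q_n)\le-c$ for all large $n$ such that $q_n(z)\ge y$, then $\limsup q_n(z)\le y$. If $F_z(q_n)\ge c$ for all large $n$ such that $q_n(z)\le y$, then $\liminf q_n(z)\ge y$.*

*Proof.* We average over blocks, as in the ODE method [8].

**Step (i): blocks.** Fix $z$ and integers $N,M$. Let $T_j$ be the time of the $j$-th visit to $z$. We set

$$I_b=\{bN+1,\dots,bN+N\},\qquad t_b=T_{bN+1},\qquad\mathcal G_b=\mathcal F_{t_b}.$$

Let $\zeta$ be the first time at which $\|q_n\|_\infty>M$, and define

$$D_b=\sum_{j\in I_b}\frac{\gamma_j}{\gamma_{bN}}K_j\delta_j\mathbf 1_{T_j<\zeta},\qquad\bar D_b=r\sum_{j\in I_b}(|R_j|+2M).$$

Then $|D_b|\le\bar D_b$, and $\mathbb E[\bar D_b^2\mid\mathcal G_b]$ is a finite constant.

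Let $\Delta_b=\sum_{t_b\le n<t_{b+1}\wedge\zeta}\|q_{n+1}-q_n\|_\infty$, and let $\nu_b$ be the smallest visit count at time $t_b$. By Assumption 2, $\nu_b\to\infty$ and

$$\mathbb E[\Delta_b\mid\mathcal G_b]\le NC_0\,r\,\big(\max_{z'}\mathbb E_{z'}|R|+2M\big)\,\gamma_{\nu_b}\to0\quad\text{a.s.}\tag{12}$$

**Step (ii): freezing.** We work on the event $\{\max_{n\le t_b}\|q_n\|_\infty\le M-1\}$, which belongs to $\mathcal G_b$. For $j\in I_b$, let $\tilde\delta_j=\delta(q_{t_b},X_{T_j+1},z)$. Let $\tilde K_j$ be the frozen chain driven by the signs of the $\tilde\delta_j$ and started from $(\operatorname{sgn}\delta_{bN},K_{bN})$. The sum $\tilde D_b=\sum_{j\in I_b}\tilde K_j\tilde\delta_j$ satisfies $|\tilde D_b|\le\bar D_b$. By (4),

$$\big|\mathbb E[\tilde D_b\mid\mathcal G_b]-NF_z(q_{t_b})\big|\le C_M,$$

with $C_M$ independent of $N$.

Let $0<\eta<1$. Suppose that $\Delta_b\le\eta$ and that $|\tilde\delta_j|>2\eta$ for all $j\in I_b$. Then $\zeta>t_{b+1}$ and $|\delta_j-\tilde\delta_j|\le2\eta$, so $\delta_j$ and $\tilde\delta_j$ have the same sign. The maps $H$ and $L$ are uniformly continuous on compact sets, and $\gamma_{j-1}/\gamma_j\to1$. Hence $\max_{j\in I_b}|K_j-\tilde K_j|$ is bounded by a deterministic sequence tending to zero, and

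$$|D_b-\tilde D_b|\le2rN\eta+o(1)\bar D_b .$$

The complementary event has conditional probability at most $\mathbb E[\Delta_b\mid\mathcal G_b]/\eta+N\omega(2\eta)$. On it we apply the Cauchy–Schwarz inequality. Using (12) and then letting $\eta\to0$, we get $\mathbb E[|D_b-\tilde D_b|\mid\mathcal G_b]\to0$ almost surely on $\Omega_M=\{\sup_n\|q_n\|_\infty\le M-1\}$.

**Step (iii): conclusion.** On $\Omega_M$, the sequence $y_b=q_{t_b}(z)$ therefore satisfies

$$y_{b+1}-y_b=N\gamma_{bN}\big(F_z(q_{t_b})+\varepsilon_b\big)+\gamma_{bN}\big(D_b-\mathbb E[D_b\mid\mathcal G_b]\big),\qquad\limsup_b|\varepsilon_b|\le\frac{C_M}N .$$

The last terms are the increments of an $L^2$-bounded martingale, so their series converges. Within block $b$, the coordinate $q_n(z)$ moves by at most $\gamma_{bN}\bar D_b$. This tends to zero, because its second moments are summable. These facts hold almost surely for all $z$, $N$ and $M$ at once, and by Lemma 1 some $\Omega_M$ occurs.

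Assume the hypothesis of the first claim and take $N>2C_M/c$. For large $b$ with $y_b\ge y$, the first term above is at most $-cN\gamma_{bN}/2$. Since $\sum_b\gamma_{bN}=\infty$, we have $y_b<y$ infinitely often. A late excursion above $y$ starts below $y+o(1)$, and it rises by no more than the oscillation of the tail of a convergent series. Thus $\limsup q_n(z)\le y$. The second claim is symmetric. ∎

### C.2 Proof of the theorem

**Parts (a) and (b).** Let $\bar q=q^{\theta_+}$, so that $\psi_{\theta_+}(\delta(\bar q,X(z),z))=0$ for all $z$. Fix a path on which Lemmas 1 and 2 hold, and set $D=\max_z\limsup_n(q_n(z)-\bar q(z))$.

Suppose that $D>0$, and choose $\epsilon>0$ such that $D'=\rho(D+\epsilon)+\epsilon<D$. For large $n$ we have $q_n\le\bar q+D+\epsilon$. If also $q_n(z)\ge\bar q(z)+D'$, then $\delta(q_n,x,z)\le\delta(\bar q,x,z)-\epsilon$ for every $x$. Using $\theta\le\theta_+$, inequality (11) for $\theta_+$, and $\bar\alpha\ge1$, we obtain

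$$F_z(q_n)\le-(1-\|\theta\|_\infty)\epsilon .$$

Lemma 2 then gives $D\le D'$, a contradiction. This proves the upper bound in (b), and the lower bound is obtained in the same way. If $\theta$ is non-decreasing, then $\theta_\pm=\theta$, which gives (a).

**Part (c).** Proposition 1(c) implies $\theta_\pm(0)=0$. Under (7), $q^*$ therefore solves (6) for both envelopes, and (b) gives $q_n\to q^*$.

Suppose that (7) fails at $z$. The mean sign $v$ of $\delta(q^*,X(z),z)$ is then non-zero, so $F_z(q^*)=\bar\alpha(v)\theta(v)\mathbb E|\delta|\neq0$. Say it is negative, the other case being symmetric. If $q_n\to q^*$, then $F_z(q_n)\le F_z(q^*)/2$ for large $n$. Lemma 2 with $y=q^*(z)-1$ contradicts the convergence. ∎

## Appendix D. Proof of Theorem 2

Here and in Appendix E we use the martingale central limit theorem [3,4] in the following form. Suppose that an array of martingale differences satisfies the conditional Lindeberg condition, and that its sums of conditional variances converge in probability to a constant. Then its row sums are asymptotically normal with that variance. If the variances summed up to index $\lfloor nt\rfloor$ converge in probability to $\Sigma^2t$ for each $t$, the partial sum process converges to $\Sigma$ times a Brownian motion.

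**Step (i): the reweighted MDP.** For each $z$, let $\delta=\delta(q^\theta,X(z),z)$, $S=\operatorname{sgn}\delta$ and $v=\mathbb E[S]$. We define

$$\ell_z=\frac{1+\theta(v)S}{1+v\theta(v)} .$$

Then $\ell_z>0$, $\mathbb E[\ell_z]=1$, $\operatorname{Var}(\ell_z)\le\kappa^2$ and $|\ell_z-1|\le2\|\theta\|_\infty$. Equation (6) reads $\mathbb E[\ell_z\delta]=0$. Hence $q^\theta$ is the optimal $Q$-function of the MDP with laws $\ell_zP_z$, whose normalized values we denote by $\tilde J$. If $\pi$ is greedy for $q^\theta$ and $\pi^*$ is optimal in the true MDP, then

$$\tilde J^\pi\ge\tilde J^{\pi^*}.\tag{13}$$

Let $T$ be an independent time with $\mathbb P[T=t]=(1-\rho)\rho^{t-1}$ for $t\ge1$. Let $\Lambda_t=\ell_1\cdots\ell_t$ be the product of the weights along the trajectory. For any policy, $J=\mathbb E[R_T]$ and $\tilde J=\mathbb E[\Lambda_TR_T]$.

Since $\mathbb E[\ell_z\log\ell_z]\le\operatorname{Var}(\ell_z)$, the chain rule gives $\mathbb E[\Lambda_T\log\Lambda_T]\le\kappa^2/(1-\rho)$. Pinsker's inequality yields $|J-\tilde J|\le\kappa/\sqrt{2(1-\rho)}$. Together with (13), this proves (a).

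**Step (ii): the limiting law.** Let $G=s\mathsf B_\tau-s^2\tau/2$, where $\mathsf B$ is a Brownian motion and $\tau$ is an independent standard exponential variable. We have

$$\mathbb E[e^{\lambda G}]=\big(1-s^2(\lambda^2-\lambda)/2\big)^{-1}$$

for $\lambda$ near zero. Thus $G$ is the difference of two independent exponential variables with rates $(1+g)/(2g)$ and $(1-g)/(2g)$. For $x\ge0$,

$$\mathbb P[G>x]=\frac{1-g}2e^{-x(1+g)/(2g)},\qquad\mathbb E[e^G\mathbf 1_{G>x}]=\frac{1+g}2e^{-x(1-g)/(2g)}.$$

Let $x^*>0$ be the point at which the second quantity equals $1/2$, and let $c=e^{x^*}$. Then

$$2\mathbb P[G>x^*]=1-\Psi(s),\qquad2\mathbb E[(e^G-c)_+]=1-c\,(1-\Psi(s)).\tag{14}$$

**Step (iii): upper bound in (c).** We claim that, along any sequence of MDPs, initial states and policies,

$$\limsup\mathbb E[(\Lambda_T-c)_+]\le\mathbb E[(e^G-c)_+].\tag{15}$$

Write $T=\lceil\tau/\log(1/\rho)\rceil$ and condition on $\tau$, so that $T\kappa^2\to s^2\tau$. Extend the product $\Lambda_T$ by independent fair factors $1\pm\kappa$, until the conditional variances of all its factors add up to at least $T\kappa^2$. Call the result $\Lambda'$. At most $T$ factors are added, and the total conditional variance lies in $[T\kappa^2,(T+1)\kappa^2]$. Jensen's inequality gives

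$$\mathbb E[(\Lambda_T-c)_+\mid\tau]\le\mathbb E[(\Lambda'-c)_+\mid\tau]=1-\mathbb E[\Lambda'\wedge c\mid\tau].$$

The factors $\ell_i$ of $\Lambda'$ tend to one uniformly. Hence $\sum(\ell_i-1)\Rightarrow\mathcal N(0,s^2\tau)$, and $\sum(\ell_i-1)^2\to s^2\tau$ in probability. Expanding the logarithm gives $\log\Lambda'\Rightarrow\mathcal N(-s^2\tau/2,s^2\tau)$. Dominated convergence in $\tau$ proves (15).

Both $R_T$ and $1-R_T$ lie in $[0,1]$. By (15), each of the quantities

$$\tilde J^\pi-cJ^\pi\qquad\text{and}\qquad(1-\tilde J^{\pi^*})-c\,(1-J^{\pi^*})$$

is at most $\mathbb E[(e^G-c)_+]+o(1)$. We add them and use (13) and (14). This gives $J^{\pi^*}-J^\pi\le\Psi(s)+o(1)$.

**Step (iv): lower bounds.** Let $v$ attain $\kappa$, and let $S_1,S_2,\dots$ be independent signs with mean $v$. We now take $\ell_i=(1+\theta(v)S_i)/(1+v\theta(v))$, which has variance exactly $\kappa^2$. We write $\tilde{\mathbb P}$ for the law reweighted by these factors. Fix $x\ge0$ and set $E_t=\{\log\Lambda_t>x\}$.

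Consider an MDP with two actions, in which only the first decision matters. The state records this decision and the signs drawn so far, up to a horizon $t_0$. The reward at step $t\le t_0$ is $\mathbf 1_{E_t}$ after action 1, and $1-\mathbf 1_{E_t}$ after action 2. The process is then absorbed with zero reward.

By (5), $q^\theta$ is the $Q$-function of this MDP under $\tilde{\mathbb P}$. Up to $\rho^{t_0}$, the normalized values of the two actions are thus

- $\tilde{\mathbb P}[E_T]$ and $1-\tilde{\mathbb P}[E_T]$ according to $q^\theta$;
- $\mathbb P[E_T]$ and $1-\mathbb P[E_T]$ in the true MDP.

To remove the atoms, replace each reward $R$ by $(1-\eta)R+\eta R'$, with $R'$ independent and uniform on $[0,1]$. By Proposition 2(a), all four values change by at most $\eta$. Letting $t_0\to\infty$ and $\eta\to0$, we obtain

$$\tilde{\mathbb P}[E_T]>\tfrac12\quad\Longrightarrow\quad\mathrm{Loss}(\theta,\rho)\ge1-2\mathbb P[E_T].$$

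For (b), take $x=0$. The mean of $\log\ell_1$ is negative under $\mathbb P$ and positive under $\tilde{\mathbb P}$. The law of large numbers gives $\mathbb P[E_T]\to0$ and $\tilde{\mathbb P}[E_T]\to1$ as $\rho\to1$.

For (c), take $x<x^*$. As in Step (iii), $\log\Lambda_T\Rightarrow G$. Hence $\mathbb P[E_T]\to\mathbb P[G>x]$, and

$$\tilde{\mathbb P}[E_T]=1-\mathbb E[\Lambda_T\mathbf 1_{\log\Lambda_T\le x}]\to\mathbb E[e^G\mathbf 1_{G>x}]>\tfrac12 .$$

We conclude by letting $x\uparrow x^*$ and using (14). ∎

## Appendix E. Proof of Theorem 3

### E.1 Preparation

We use the Poisson equation technique [1,12], but only at $v=0$. For the frozen chain with fair signs, set

$$\phi(k)=\sum_{j\ge0}\mathbb E[S_jK_j\mid S_0=1,K_0=k].\tag{16}$$

The stationary mean of $S_jK_j$ is zero, so by (4) the series converges uniformly. Conditioning on $S_1$ gives (9). If $d$ is the difference of two bounded solutions, then $(S,k)\mapsto S\,d(k)$ is a bounded harmonic function of the chain. It is constant by (4), so $d=0$. Two copies started from $k$ and $k'$ stay within $|k-k'|$ of each other until they merge, so $\phi$ is Lipschitz.

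Let $\Upsilon_j=S_j(\phi(K_j)-K_j)$. Checking the two cases $S_{j+1}=\pm S_j$ in (9), we see that every path of (3) satisfies

$$S_{j+1}K_{j+1}=\Upsilon_j-\Upsilon_{j+1}+S_{j+1}W(K_j).\tag{17}$$

Stationary expectations give $\bar\alpha(v)(v+\theta(v))=v\,\mathbb E_v[W(K_0)]$. Letting $v\to0$ shows that $\theta'(0)$ exists and that $\mathbb E[W(K)]=\mathbb E[K](1+\theta'(0))$. Thus

$$\Gamma=\mathbb E[K]\big(1+2\mu f\theta'(0)\big),\qquad\psi_\theta(\xi-x)=-x\big(1+2\mu f\theta'(0)\big)+o(x).$$

Condition (8) now gives $\Gamma>0$.

### E.2 Proof of part (a)

Let $x_n=q_n-q^*$, $\delta_{n+1}=\xi_{n+1}-x_n$ and $S_n=\operatorname{sgn}\delta_n$. Here $K_n$ is the gain of the actual algorithm. Lemma 2 and (8) give $x_n\to0$ almost surely.

**Step (i): averages of the gain.** For every Lipschitz function $\varphi$,

$$\frac1n\sum_{j\le n}\varphi(K_j)\to\mathbb E[\varphi(K)]\quad\text{a.s.}\tag{18}$$

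To see this, let $K^0_n$ be the stationary frozen chain driven by $\operatorname{sgn}\xi_n$. It satisfies (18) by the ergodic theorem. The relation $S_n\ne\operatorname{sgn}\xi_n$ requires $|\xi_n|\le|x_{n-1}|$, so it holds only on a set of density zero.

Suppose that the two sign sequences agree over the last $N$ steps, and contain there a run of $m+1$ equal signs. Since $H$ and $L$ are 1-Lipschitz, $|K_n-K_n^0|=O(N/n)$. The remaining times have upper density at most $Ce^{-N/C}$. Letting $N\to\infty$ proves (18).

**Step (ii): linearization.** For the actual algorithm, (17) holds with an error that is uniformly $O(1/n)$. Therefore

$$K_{n+1}\delta_{n+1}=D_{n+1}+\mu(\Upsilon_n-\Upsilon_{n+1})+O(1/n),$$

where

$$D_{n+1}=K_{n+1}(\delta_{n+1}-\mu S_{n+1})+\mu W(K_n)S_{n+1}.$$

Given $\mathcal F_n$, the gain $K_{n+1}$ depends only on $S_{n+1}$. Its two values are $H(K_n)$ and $L(K_n)$, up to $O(1/n)$. The functions

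$$x\mapsto\mathbb E[(\xi-x-\mu)\mathbf 1_{\xi>x}],\qquad x\mapsto\mathbb E[(\xi-x+\mu)\mathbf 1_{\xi<x}]$$

both vanish at zero, with derivative $\mu f-1/2$. Also, $\mathbb E[\operatorname{sgn}(\xi-x)]=-2fx+o(x)$. Hence $\mathbb E[D_{n+1}\mid\mathcal F_n]=-\Gamma_nx_n$, where $\Gamma_n$ is bounded and

$$\Gamma_n=(1-2\mu f)\frac{H(K_n)+L(K_n)}2+2\mu fW(K_n)+o(1).$$

The martingale difference $M_{n+1}=D_{n+1}+\Gamma_nx_n$ satisfies

$$\mathbb E[M_{n+1}^2\mid\mathcal F_n]=(\sigma^2-\mu^2)\frac{H(K_n)^2+L(K_n)^2}2+\mu^2W(K_n)^2+o(1).$$

By (18) and stationarity, these two sequences have almost sure Cesàro limits $\Gamma$ and $\Sigma^2$.

We have $D_{n+1}=-x_nK_{n+1}+O(1+|\xi_{n+1}|)$, which gives the conditional Lindeberg condition. It also shows that the conditional variances are bounded by a constant. Indeed, Chebyshev's inequality gives $x_n^2\operatorname{Var}(K_{n+1}\mid\mathcal F_n)\le r^2\sigma^2$.

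We have thus obtained

$$x_{n+1}=(1-\gamma_{n+1}\Gamma_n)x_n+\gamma_{n+1}(N_{n+1}-N_n),$$

with $N_0=0$ and $N_n=\sum_{j\le n}M_j+O(1+\log n)$. Moreover, $\mathbb E|N_n|\le C\sqrt n$ and $N_{\lfloor nt\rfloor}/\sqrt n\Rightarrow\Sigma\mathsf B_t$ as a process.

**Step (iii): the limit.** Let $\Pi_{j,n}=\prod_{i=j}^{n-1}(1-\gamma_{i+1}\Gamma_i)$. Since $\gamma_j-\gamma_{j+1}=\gamma_j\gamma_{j+1}/c$, induction gives

$$x_n=\gamma_nN_n+\Pi_{0,n}x_0+\sum_{j<n}\Pi_{j+1,n}\,\gamma_j\gamma_{j+1}\,(c^{-1}-\Gamma_j)\,N_j .$$

Let $b=c\Gamma$ and $1/2<b'<b$. We take logarithms, sum by parts and use the Cesàro convergence of $\Gamma_j$. This shows that almost surely $\Pi_{\lfloor nt\rfloor,n}\to t^b$ uniformly on each interval $[\eta,1]$. It also shows that $|\Pi_{j,n}|\le C'((j+1)/n)^{b'}$ for a finite random constant $C'$.

Consequently $\sqrt n\,\Pi_{0,n}\to0$. The terms with $j\le\eta n$ contribute to $\sqrt n\,x_n$ at most $C'$ times a variable of mean $O(\eta^{b'-1/2})$.

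For the other terms, consider the weights $n^{3/2}\Pi_{j+1,n}\gamma_j\gamma_{j+1}N_j$ as functions of $t=j/n\in[\eta,1]$. They converge in law, in the uniform topology, to the continuous process $c^2\Sigma t^{b-2}\mathsf B_t$. By cutting $[\eta,1]$ into short intervals, we may therefore replace the bounded sequence $\Gamma_j$ by its Cesàro limit. Letting $\eta\to0$, we get

$$\sqrt n\,x_n\Rightarrow c\Sigma\Big(\mathsf B_1+(1-b)\int_0^1t^{b-2}\mathsf B_t\,dt\Big)=c\Sigma\int_0^1t^{b-1}d\mathsf B_t .$$

This variable is centred Gaussian with variance $c^2\Sigma^2/(2b-1)$. ∎

### E.3 Proof of part (b)

**Step (i): lower bound.** We have $0<\Gamma\le(1-2\mu f)_+\mathbb E[K]+2\mu f\,\mathbb E[W(K)]$. The Cauchy–Schwarz inequality gives

$$\Gamma^2\le V_{\min}^{-1}\big((\sigma^2-\mu^2)\mathbb E[K]^2+\mu^2\mathbb E[W(K)]^2\big)\le V_{\min}^{-1}\,\Sigma^2 .$$

**Step (ii): reflection rules.** Fix $\lambda\ne0$ such that $1+2\mu f\lambda>0$. Take $\beta\in(0,1)$ and $0<\eta<\min(|\lambda|,1)$ with $(1+\eta)/(1-\eta)\le r$. Let $[\,\cdot\,]_\eta$ denote truncation to $[-\eta,\eta]$, and let $\bar k=1/(1-\eta)$. For $k=\bar k(1+y)$, we define

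$$\chi(y)=[\beta y+(1-\beta)\lambda]_\eta,\qquad H(k)=\bar k(1+\chi(y)),\qquad L(k)=\bar k(1-\chi(y)).$$

These maps are 1-Lipschitz, with values in $[1,r]$. Since $|\lambda|>\eta$, some iterate of $\chi$ is constant, so Assumption 4 holds. The frozen chain can be written

$$K_j=\bar k(1+S_jY_j),\qquad Y_{j+1}=[\beta Y_j+(1-\beta)\lambda S_j]_\eta .\tag{19}$$

Hence $\theta(v)=\mathbb E_v[Y_0]$. Couple the signs monotonically with fair signs. This shows that $\lambda v\theta(v)\ge0$ and $|\theta(v)|\le\min(\eta,|\lambda v|)$.

If $\lambda>0$, condition (8) follows at once. If $\lambda<0$, then $2\mu f|\lambda|<1$. The bound $|\theta(v)|\le|\lambda v|$ then gives (8) on a neighbourhood of zero that depends on neither $\eta$ nor $\beta$. Outside this neighbourhood, the bound $|\theta|\le\eta$ gives (8) when $\eta$ is small. We fix such an $\eta$, so that the rule is admissible for all $\beta$.

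**Step (iii): the limit $\beta\to1$.** With fair signs, (19) gives $\mathbb E[Y_0^2]\le\lambda^2(1-\beta)$ in the stationary regime. Thus $K\to\bar k$ in $L^2$.

Since $S_jK_j=\bar k(S_j+Y_j)$, formulas (9) and (16) and the symmetry of (19) give

$$\frac{W(k)}{\bar k}=1+\frac12\sum_{j\ge0}\mathbb E[Y_j^+-Y_j^-].$$

Here $Y^\pm$ follow (19) with the same fair signs, starting from $[\beta\chi(y)\pm(1-\beta)\lambda]_\eta$. The difference $Y_j^+-Y_j^-$ equals $2\lambda(1-\beta)\beta^j$ until a truncation occurs, and it is never larger than this in absolute value.

Under the stationary law, $\chi(y)\to0$ in probability. Without truncation, summation by parts gives

$$|Y_j^\pm|\le|Y_0^\pm|+2|\lambda|(1-\beta)\max_{i<j}|S_0+\dots+S_i|.$$

By Kolmogorov's inequality, for each fixed $t$, the probability of a truncation before step $t/(1-\beta)$ tends to zero. Hence $W(K)/\bar k$ is bounded and tends to $1+\lambda$ in probability. It follows that

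$$V\to\frac{\sigma^2-\mu^2+\mu^2(1+\lambda)^2}{(1+2\mu f\lambda)^2}.$$

If $2\mu f<1$, this expression equals $V_{\min}$ at

$$1+\lambda=\frac{2f(\sigma^2-\mu^2)}{\mu(1-2\mu f)} .$$

This value satisfies $1+2\mu f\lambda>0$. If it is $\lambda=0$, we approach it by continuity. If $2\mu f\ge1$, the expression tends to $1/(4f^2)=V_{\min}$ as $\lambda\to\infty$. ∎
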